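# A short proof of the expressiveness hierarchy of Behavior Trees and related architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggar, Zamani and Shames arranged control architectures in three levels: reactive ones, Behavior Trees (BTs) with memory nodes, and those with a finite auxiliary variable, which match Finite State Machines (FSMs). We give a short, self-contained proof of this hierarchy. The equalities come from writing out a finite table. A two-state flip-flop separates the top two levels, because repeating an input on which every action fails makes a tree forget. As in the original proof, Decorators do not create the value Running, and strictness needs suitable inputs; the original input set suffices. We also make a timing convention explicit: either all architectures take one step per input, or all run until they rest. The statement fails if trees do the former and FSMs the latter. With one step per input, any two inputs and two actions suffice, and all stateless Decorators may be allowed.

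## I. Introduction

A robot that switches between tasks needs some representation of the rule by which it switches. Common choices are Behavior Trees (BTs), Decision Trees (DTs), Teleo-reactive programs (TRs) and Finite State Machines (FSMs). Before choosing one for its readability, a designer should know which behaviors it can describe.

Guided by an analogy with structured programming, Biggar, Zamani and Shames [1] answered this question with the hierarchy

$$
\begin{aligned}
&\mathbf{pTR}=\mathbf{pDT}=\mathbf{pBT}=\mathbf{Reactive}\subsetneq\mathbf{mBT}\\
&\qquad\subsetneq\mathbf{uTR}=\mathbf{uDT}=\mathbf{uBT}=\mathbf{pFSM}=\mathbf{uFSM}.
\end{aligned}\tag{1}
$$

The prefix **u** allows a finite auxiliary variable, **p** forbids it, and **m** allows only the usual BT nodes with memory.

In this paper we derive (1) from two observations. First, every architecture describes a finite table, and every table can be written out one entry at a time. This replaces the pairwise translations between TRs, DTs and BTs, and needs no Negation node. Second, a control flow node with memory can store something only by returning Running. Once a tree has used up its one-time memory, it therefore cannot recall a bit after a long run of failures. A two-state FSM can.

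For the strict inclusions around **mBT** we use assumptions on inputs and Decorators that hold in the setting of [1]. We depart from the wording of [1] on one point, by running all architectures with the same timing. Both timings that occur in [1] are covered by one proof, and we show that (1) is false when they are mixed.

Section II reviews earlier work and Section III fixes the model. Section IV proves the hierarchy and then examines its assumptions. Section V concludes.

## II. Related Work

The framework and the hierarchy are due to [1] (Theorem 4.4 there, the theorem on memory nodes, and their corollary). We know of no other proof of the whole of (1). That proof builds on two earlier constructions. Ögren [2] simulates an FSM by a BT that keeps the state in a variable. Colledanchise and Ögren [3] translate DTs into BTs whose Actions always return Running. For general return values, [1] remarks without proof that Negation can be used.

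Our Lemma 4.2 combines the variable of [2], the if-then-else subtree of [3] and the one-rule-per-input TR of [1]. We add the dual subtree, which handles Actions that fail. Our tables are Mealy machines [4], and their conversion to Moore machines [5] is the textbook one.

To separate **mBT** from FSMs, [1] follows a three-state machine along the powers of a six-letter word and examines the leftmost leaf of the tree. We retain two ideas from that argument, namely that eternal memory eventually stops changing and that Failure resets a memory node. The non-reactive examples in Theorems 4.3 and 4.5 are also from [1].

Among later works, Serbinowska et al. [6] translate BTs with finite variables into automata and show that unbounded variables give Turing completeness. Zhang et al. [7] give conversions between FSMs and BTs. Neither of these results bounds the power of memory nodes. The proofs below use no result from the literature.

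## III. Formalising architectures as finite tables

Fix finite non-empty sets $\Sigma$ of *inputs* and $\mathcal A$ of *actions*.

**Definition 3.1** ([1]). An *action selection mechanism* (ASM) is a map $f$ from non-empty finite words over $\Sigma$ to $\mathcal A$. It is *reactive* if $f(w)$ depends only on the last letter of $w$. The class of reactive ASMs is written **Reactive**.

### A. The execution model

**Definition 3.2.** A *table* consists of a finite set $M$ of states, an initial state $m_0$, and a map $t:\Sigma\times M\to\mathcal A\times M$. A *step* on input $x$ from state $m$ produces the pair $t(x,m)$, consisting of an action and the next state.

A table defines an ASM under either of two *timings*.

* **Single-step.** Each input causes one step, whose action is selected.
* **Run-to-rest.** Steps are repeated on the same input until the pair produced stops changing, and its action is selected. As in [1], only architectures that always come to rest are admitted.

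We fix one timing for all architectures. Up to and including Corollary 4.6, it does not matter which. We consider only architectures that select an action at every step they take. Table entries that are never used may be filled arbitrarily.

### B. Behavior Trees

A BT is a finite ordered tree. In one step, called a *tick*, its root is evaluated and the last leaf visited is selected. Each visited node returns Success, Failure or Running.

* A *Condition* leaf tests any proposition about the current input. It returns Success if the proposition is true and Failure otherwise.
* An *Action* leaf returns a value determined by its action and the current input. These values are given in advance, and the designer cannot choose them.
* A *Sequence* ($\to$) ticks its children from the left for as long as they return Success. A *Fallback* ($?$) does so for as long as they return Failure. Both return the value of the last child ticked.
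* A *stateless Decorator* ticks its only child and returns a fixed function of the child's value.

Except in Section IV-C, we assume that a Decorator returns Running only if its child does. This allows Negation, and it is implied by the treatment of return values in [1, footnote 3]. As in [1], there are no Parallel nodes.

### C. Teleo-reactive programs and Decision Trees

A TR is a list of rules, each consisting of a test and an action. A step selects the action of the first rule whose test is true. A DT is a binary tree with tests at its internal nodes and actions at its leaves. A step follows the outcomes of the tests from the root and selects the leaf reached. Tests are again arbitrary propositions about the current input.

### D. Finite State Machines

An FSM has a finite state set $Q$, an initial state, a transition map $\delta:\Sigma\times Q\to Q$ and a labelling $\ell:Q\to\mathcal A$. A step moves from $q$ to $q'=\delta(x,q)$ and produces $\ell(q')$. The case $q'=q$ means that no transition is triggered.

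## IV. Expressiveness

**Definition 4.1** ([1]). The architectures above are called *pure*. An *unrestricted* architecture also has a variable $v\in\{1,\dots,n\}$, for some $n$, with a fixed initial value. Its tests and transitions read the pair $(x,v)$. Its actions are pairs $(\alpha,i)$, which have the return value of $\alpha$. A step that selects $(\alpha,i)$ produces the action $\alpha$ and sets $v$ to $i$. We write $\mathbf{pX}$ and $\mathbf{uX}$ for the classes of ASMs of pure and unrestricted architectures of type X.

Each of these architectures is described by a table. The state is trivial for a pure TR, DT or BT, and it is $v$ for an unrestricted one. It is $q$ for a pure FSM and $(q,v)$ for an unrestricted one. The next lemma goes in the other direction.

**Lemma 4.2.** *Every table is the table of an unrestricted TR, of an unrestricted DT, and of an unrestricted BT without Decorators. If the table has one state, these can be taken pure.*

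*Proof.* Let $v$ range over $M$. We add the entries $y\in\Sigma\times M$ one at a time. For the first entry, take the architecture that always selects $t(y)$. For each further entry $y$, replace the current architecture $T$ by one that behaves as

$$\text{if }(x,v)=y\text{ then }t(y)\text{ else }T.$$

For a TR this is a new first rule, and for a DT it is a new root. For a BT, let $C$ be the Condition $(x,v)=y$ and $\bar C$ the Condition $(x,v)\ne y$, and take

$$
\begin{aligned}
&(C\to t(y))\ ?\ T&&\text{if }t(y)\text{ does not return Failure at }y,\\
&(\bar C\ ?\ t(y))\to T&&\text{if it does.}
\end{aligned}
$$

In both cases, the tick at $y$ reaches $t(y)$ and stops there, and every other tick passes from the Condition to $T$. If $M$ has one element, then $v$ can be omitted. ∎

**Theorem 4.3.** *Under either timing,*

$$\mathbf{pTR}=\mathbf{pDT}=\mathbf{pBT}=\mathbf{Reactive}\subseteq\mathbf{uTR}=\mathbf{uDT}=\mathbf{uBT}=\mathbf{pFSM}=\mathbf{uFSM}.$$

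*The inclusion is strict if there are at least two inputs and two actions.*

*Proof.* By Lemma 4.2, each of **pTR**, **pDT** and **pBT** is the class of ASMs of one-state tables, which is **Reactive**. Likewise, each of **uTR**, **uDT** and **uBT** is the class of ASMs of all tables. This class contains **uFSM**, which contains **pFSM** (take $n=1$).

Conversely, given a table, define a pure FSM by

$$Q=\mathcal A\times M,\qquad \delta(x,(\alpha,m))=t(x,m),\qquad \ell(\alpha,m)=\alpha,$$

starting at $(\alpha_0,m_0)$ for any $\alpha_0$. After each step its state is the pair produced by the table, so the two have the same ASM under either timing.

For strictness, take inputs $a\neq b$ and actions $A\ne B$. The FSM that starts at $A$ and moves permanently to $B$ on input $b$ has $f(a)=A$ and $f(ba)=B$, so it is not reactive. ∎

### A. What can memory nodes remember?

The class **mBT** consists of the ASMs of pure BTs that may also use the following nodes [1].

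* A *memory node* is a Sequence or Fallback with memory, written $\to^*$ or $?^*$. After returning Running, it begins its next tick at the child that was running. Initially, and after returning Success or Failure, it is *clear*, meaning that it begins at its first child.
* An *eternal memory* Decorator passes on its child's value until that value is Success (or, in the dual version, Failure). It is then *locked*, and returns that value forever without ticking the child.

A tick neither reads nor changes the nodes that it does not visit.

**Lemma 4.4 (Forgetting).** *Let $h$ be an input on which no action returns Running, and let $f\in\mathbf{mBT}$. Then there are a word $w$ and an action $\alpha$ such that, for every word $u$,*

$$f(wuh^n)=\alpha\quad\text{for all sufficiently large }n.$$

*Proof.* Take a tree for $f$, and choose a word $w$ after which as many Decorators as possible are locked. Locks are permanent, so no Decorator changes state after $w$.

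Now supply $wu$, followed by $h$ forever. On $h$ no leaf returns Running, and hence no node does. So a tick on $h$ clears every memory node it visits, and a node that is clear stays clear. There are finitely many nodes, so all but finitely many of these ticks visit only memory nodes that are already clear.

Each such tick proceeds exactly as it would if *all* memory nodes were clear and the Decorators were as $w$ left them. That state does not depend on $u$, so neither does the selected action. ∎

**Theorem 4.5.** *Suppose there are distinct actions $A,B$ and distinct inputs $a,b,h$ such that $A$ returns Success on $b$ and every action returns Failure on $h$. Then, under either timing,* $\mathbf{pBT}\subsetneq\mathbf{mBT}\subsetneq\mathbf{uBT}$.

*Proof.* The first inclusion holds by definition. The second holds by Lemma 4.2, since the nodes of a tree have finitely many joint states, so that the tree is described by a table.

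Let $E(A)$ be the Action $A$ under an eternal memory Decorator that locks on Success. The tree $E(A)\to B$ has $f(h)=A$ and $f(bh)=B$, so it is not reactive.

Finally, consider the *flip-flop*, the FSM with states $A$ and $B$ that goes to $A$ on input $a$, goes to $B$ on input $b$, and otherwise stays where it is. Under either timing, its ASM satisfies

$$f(wah^n)=A\neq B=f(wbh^n)\qquad\text{for all }w\text{ and }n.$$

It lies in $\mathbf{pFSM}=\mathbf{uBT}$, and by Lemma 4.4 it does not lie in **mBT**. ∎

The hypothesis holds for the inputs used in [1]. These are triples of return values (S, F or R) of three actions $A,B,C$, and we may take $a=(\mathrm{R,R,R})$, $b=(\mathrm{S,R,R})$ and $h=(\mathrm{F,F,F})$.

Theorems 4.3 and 4.5 together give the hierarchy.

**Corollary 4.6.** *Under either timing and the hypothesis of Theorem 4.5, the hierarchy* (1) *holds.*

This completes the proof. The next two subsections examine its assumptions and are not needed for it.

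### B. Timing and Conditions in the original proof

In [1], FSMs are identified with Moore machines, which take one step per input. They are also described as following transitions until they rest, while trees receive one tick per input.

On this mixed reading, (1) is false. An FSM that runs to rest satisfies $f(wxx)=f(wx)$. But on the inputs $(\mathrm{S,R,R})$, $(\mathrm{R,S,R})$, $(\mathrm{R,S,R})$, the single-step tree $A\to^*B$ selects $B,B,A$. Hence neither **mBT** nor **uBT** is contained in **pFSM**.

Our proof still gives the remaining claims on that reading:

* The relations among TRs, DTs and BTs are the single-step case of Corollary 4.6.
* The relations $\mathbf{Reactive}\subsetneq\mathbf{pFSM}=\mathbf{uFSM}$ belong to the run-to-rest case.
* We have $\mathbf{pFSM}\subseteq\mathbf{uBT}$ by Lemma 4.2, because the net effect of running an FSM to rest is a table.
* We have $\mathbf{pFSM}\not\subseteq\mathbf{mBT}$, because the flip-flop has the same ASM under both timings.

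Lemma 4.4 also removes a tacit restriction on Conditions. The separation in [1] tests a tree on powers of the word

$$(\mathrm{R,R,R})(\mathrm{S,R,R})(\mathrm{R,S,R})(\mathrm{R,F,S})(\mathrm{R,S,R})(\mathrm{R,R,F}),$$

to which the three-state machine there responds with $A,B,C,B,C,A$. The one repeated letter receives the same response both times. On these words the machine thus agrees with a reactive ASM, and so with a pure BT that uses Conditions. The argument in [1] excludes such trees when it takes the leftmost leaf to be $A$.

Its conclusion is nevertheless correct. In that machine, the states $A$ and $B$ are reachable from every state and are both fixed by $(\mathrm{F,F,F})$, so Lemma 4.4 places it outside **mBT**.

### C. Are the assumptions on inputs and Decorators needed?

Under single-step timing they can be dropped.

**Proposition 4.7.** *Under single-step timing,* (1) *holds whenever there are at least two inputs and two actions, for arbitrary return values and with arbitrary stateless Decorators allowed.*

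*Proof.* The assumptions were used only for the strictness in Theorem 4.5, so we reprove that. Fix inputs $a\ne b$ and actions $A\neq B$.

Let $E$ be the Condition $x=b$ under an eternal memory Decorator, so that $E$ succeeds once $b$ has occurred and fails until then. If $A$ returns Success on $a$, take the tree $(E\to A)\ ?\ B$. Otherwise take $(E\ ?\ A)\to B$. Every tick ends at an Action, and $f(a)\ne f(ba)$. Hence $\mathbf{mBT}\ne\mathbf{Reactive}$.

Next, let the *result* of ticking a subtree be its return value together with the last leaf visited, if any. We claim that when a subtree is ticked repeatedly on the input $a$, its result is eventually constant. This is immediate for leaves. At an internal node, each child changes state only when ticked. By induction, from some time on each child gives a fixed result whenever it is ticked. After that time:

* A node without memory has a fixed result.
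* An eternal memory Decorator is either eventually locked or always passes on its child's result.
* A memory node that returns Running once remains at the same running child forever. One that never returns Running begins all later ticks clear, and so acts as a node without memory.

This proves the claim, so $f(a^n)$ is eventually constant for every $f\in\mathbf{mBT}$. The FSM that alternates between $A$ and $B$ at every step is therefore not in **mBT**. ∎

## V. Conclusions and Future Work

With a common timing, and under the assumptions of Corollary 4.6, the hierarchy of [1] reduces to two facts. A finite table can be written out entry by entry, and a tree with memory nodes cannot implement a flip-flop. Lemma 4.4 and the proof of Proposition 4.7 each give a necessary condition for an ASM to lie in **mBT**. We leave open the problem of describing this class exactly.

## References

[1] O. Biggar, M. Zamani and I. Shames, "An expressiveness hierarchy of Behavior Trees and related architectures," *IEEE Robotics and Automation Letters*, vol. 6, no. 3, pp. 5397–5404, 2021. arXiv:2104.07919.

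[2] P. Ögren, "Increasing modularity of UAV control systems using computer game behavior trees," in *AIAA Guidance, Navigation, and Control Conference*, 2012.

[3] M. Colledanchise and P. Ögren, "How behavior trees modularize hybrid control systems and generalize sequential behavior compositions, the subsumption architecture, and decision trees," *IEEE Transactions on Robotics*, vol. 33, no. 2, pp. 372–389, 2017.

[4] G. H. Mealy, "A method for synthesizing sequential circuits," *Bell System Technical Journal*, vol. 34, no. 5, pp. 1045–1079, 1955.

[5] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*, Princeton University Press, 1956, pp. 129–153.

[6] S. S. Serbinowska, P. Robinette, G. Karsai and T. T. Johnson, "Formalizing stateful behavior trees," arXiv:2411.14165, 2024.

[7] Q. Zhang, S. Yang, Z. Zhu, P. Zhou and P. Jiao, "Towards an LLM-driven unified conversion framework for BT and FSM in autonomous intelligent systems," arXiv:2609.29228, 2026.
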